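\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}{Open Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\title{Online Learning with Cointegrated Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice when the \emph{cumulative} losses of the experts stay within distance $\alpha$ of an unknown $d$-dimensional subspace. The matrix of per-round losses may then be far from every low rank matrix. We show that with arbitrarily many experts the minimax regret is $\min\{T,\sqrt{dT}+d^{3/2}\alpha\}$, up to a logarithmic factor. More generally, if each expert's deviation from the subspace has $p$-variation at most $\alpha$, the exponent $3/2$ becomes $\max\{1,3/2-1/p\}$. In a range of parameters where the second term dominates, we determine the regret up to constants. The upper bounds come from a single deterministic algorithm, which takes time linear in the number of experts and never estimates the subspace.
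\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner follows one of $N$ experts in each of $T$ rounds and is compared with the expert of smallest total loss. The worst-case regret is of order $\sqrt{T\log N}$ \citep{CBL06}. \citet{HKLM16} showed that the dependence on $N$ disappears when the losses are driven by a few hidden factors: if the loss matrix has rank $d$, regret $O(d\sqrt T)$ is possible even though the learner is not told how the experts depend on the factors. \citet{KL17} improved this to $\tilde O(\sqrt{dT})$.

Low rank, and its relaxation to approximate rank, are conditions on the losses of individual rounds. Regret compares cumulative losses, and a factor structure may be visible only in those. Two funds that hold the same assets but record their returns with different delays can have unrelated daily returns, although their totals never drift apart. In econometrics, series that consist of a few common trends and transient deviations are called \emph{cointegrated} \citep{EG87,SW88}. We ask whether the adversarial analogue of this property helps an online learner. \emph{Is it enough that the cumulative losses are close to low rank, and if so, what does the deviation cost?}

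In our model the cumulative loss of expert $i$ after $t$ rounds is
\[
C_t(i)=u_i\cdot v_t+\xi_t(i),\qquad u_i,v_t\in\reals^d,
\]
and the deviation $\xi_t(i)$ stays in an interval of length $\alpha$. All three components are adversarial and hidden. Already for $\alpha=1$, the deviations can be as large as the losses in every round. Grouping the rounds into blocks of length $B$ averages them out, but paying $\alpha$ in each block and $\sqrt{BT}$ for the blocking leads to a rate of $T^{2/3}$.

We show that the $\sqrt T$ rate survives and that the deviation has an additive cost. Up to a logarithmic factor, the optimal regret bound that is independent of $N$ is
\[
\min\big\{T,\ \sqrt{dT}+d^{3/2}\alpha\big\}.
\]
A learner who knows the vectors $u_i$ pays only $O(\alpha)$ for the deviation, so the factor $d^{3/2}$ is entirely due to the embedding being hidden. The exponent comes from approximation theory: the best uniform approximation of the kernel $\min\{X,Y\}$ on $[0,1]^2$ by a kernel of rank $d$ has error of order $d^{-3/2}$.

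The cost is lower for deviations that oscillate less. If each path $t\mapsto\xi_t(i)$ has $p$-variation at most $\alpha$, the factor is $d$ for $p\le2$ and $d^{3/2-1/p}$ for $p\ge2$. The case $p=1$ is that of a low rank loss matrix in which every expert has its own corruption budget. For every $p$, the cost of the deviation also carries a logarithmic factor, which we prove to be necessary.

Our algorithm also bears on the broader aim of \citet{HKLM16}, which was to exploit geometry implicitly, as empirical risk minimization does. It keeps the experts in groups, cuts a group when its cumulative losses spread apart, and runs multiplicative weights over the groups. The subspace appears only in the analysis. When the rank is exactly $d$, this gives regret $O(\sqrt{dT\log T})$ deterministically, with $O(N)$ memory and $O(N)$ time per round.

\subsection{Related Work}

The algorithms of \citet{HKLM16} and \citet{KL17} build a quadratic regularizer from the observed losses, and their bounds for experts depend on the exact rank. \citet{HKLM16} also treat approximate rank for i.i.d.\ losses. For adversarial losses of $\epsilon$-approximate rank $d$, \citet{CM17} give a bound that is independent of $N$ but exponential in $d$. \citet{BGS18} allow sparse or Euclidean perturbations of a subspace known to the learner, and \citet{FRS17} study a supervised variant in which the advice is seen before predicting. In all of these works the structure is imposed on individual rounds.

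\paragraph{Clusters of cumulative losses.}
The closest model to ours is due to \citet{GCGM13}, who consider experts that remain grouped in a few clusters according to their cumulative losses. Clusters correspond to taking each $u_i$ to be a standard basis vector. Their bounds grow polynomially with the number of clusters, which in our model can be of order $(T/\alpha)^d$. We adopt their view of the experts as a growing tree, and the adversary of Lemma~\ref{lem:walk} is a version of their branching adversary. Our analysis bounds the depth of the tree, and places no restriction on its number of leaves.

\paragraph{Misspecified linear models.}
The bound on the depth is an elliptical potential argument of the kind used for the eluder dimension \citep{RVR13}. We discount the past in this argument, which gives the sharp logarithmic factor. In bandits with known features, a uniform approximation error is amplified by $\sqrt d$ \citep{LSW20}; there, as here, nearly orthogonal vectors supply the lower bound.

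\paragraph{Kolmogorov widths.}
The rate $d^{-3/2}$ is Gluskin's theorem on the widths of the Sobolev class $W_1^2$ in the uniform norm \citep{Gluskin74}. We need a version that holds at all scales at once and controls the $p$-variation of the error, and we prove it directly. The proof follows the usual method of dividing the rank among dyadic levels \citep{Maiorov75}, and uses vectors built as in \citet{WB05} and \citet{DeVore07}.

\section{Problem Setup and Main Results}

In each round $t=1,\dots,T$ the learner picks a distribution $x_t$ over $[N]$, then observes $\ell_t\in[-1,1]^N$ and loses $x_t\cdot\ell_t$. We assume $N,T\ge2$. Let $L$ be the matrix with columns $\ell_1,\dots,\ell_T$, and let $C_t=\ell_1+\dots+\ell_t$, with $C_0=0$. The regret is
\[
\regret_T=\sum_{t=1}^T x_t\cdot\ell_t-\min_{i\in[N]}C_T(i).
\]

For $p\in[1,\infty]$, the \emph{$p$-variation} of a real function $f$ on a subset of $\reals$ is
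\[
\Var_p(f)=\sup_{m\ge1}\ \sup_{y_0\le\dots\le y_m}\big\|\big(f(y_j)-f(y_{j-1})\big)_{j=1}^m\big\|_p .
\]
Thus $\Var_1$ is the total variation and $\Var_\infty(f)=\sup f-\inf f$. For an integer $d\ge1$, we define the \emph{width} of $L$ by
\[
w_{d,p}(L)=\min_{u_1,\dots,u_N,\,v_0,\dots,v_T\in\reals^d}\ \max_{i\in[N]}\ \Var_p\big(t\mapsto C_t(i)-u_i\cdot v_t\big).
\]
Shifting the $v_t$ does not change the variation, so we may take $v_0=0$. The width is zero exactly when $\rank(L)\le d$. The weakest assumption is a bound for $p=\infty$. If all the $C_t$ are within $\ell_\infty$ distance $a$ of one $d$-dimensional subspace, then $w_{d,\infty}(L)\le2a$. Conversely, they are all within distance $w_{d,\infty}(L)$ of such a subspace.

Here are four sources of small width.
\begin{itemize}
\item \emph{Lags.} Start from a loss matrix of rank $d$, and delay the losses of each expert by its own lag of at most $\tau$ rounds. Then $w_{d,\infty}\le2\tau$.
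\item \emph{Corruptions.} Start from a loss matrix of rank $d$, and change at most $m$ entries in each row. Every column may be affected, but $w_{d,1}\le2m$.
\item \emph{Approximate rank.} If $L$ is entrywise within $\epsilon$ of a matrix of rank $d$, then $w_{2d,\infty}(L)\le2\epsilon T/d$. To see this, add to the subspace the cumulative error vectors at the times $\lfloor jT/d\rfloor$, $j\in[d]$.
\item \emph{Transients.} Let $C_t(i)=u_it+\xi_t(i)$, where $|u_i|\le1/2$, and $\xi_t(i)$ is $\pm1/4$ for odd $t$ and zero for even $t$. Then $w_{1,\infty}\le1/2$. If all sign patterns occur among the experts with $u_i=0$, the $\epsilon$-approximate rank of $L$ is at least $T/2$ for every $\epsilon<1/4$.
\end{itemize}

We write $\cR_p(N,T,d,\alpha)$ for the minimax expected regret over all $L$ with $w_{d,p}(L)\le\alpha$. The learner may know these parameters and may randomize, but she observes only the losses. Throughout,
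\[
\kappa=\max\Big\{1,\ \frac32-\frac1p\Big\}.
\]

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Let $d\ge1$, $p\in[1,\infty]$ and $\alpha\ge0$, and set $\Lambda=\ln(2+T/\max\{1,\alpha\})$. With suitable parameters, Algorithm~\ref{alg:main} guarantees
\begin{equation}\label{eq:upper1}
\regret_T=O\big(\sqrt{dT\Lambda\log(2d)}+d^{\kappa}\alpha\Lambda\big)
\end{equation}
for every $L$ with $w_{d,p}(L)\le\alpha$. Another choice of parameters guarantees
\begin{equation}\label{eq:upper2}
\regret_T=O\big(\sqrt{dT\Lambda}+d^{\kappa+1/2}\alpha\Lambda\big).
\end{equation}
In both cases the algorithm stores $O(N)$ numbers and uses $O(N)$ operations per round. A combination of $O(\log^2T)$ copies attains both bounds for all $d,p,\alpha$ simultaneously, without knowing them.
\end{theorem}

The second term of \eqref{eq:upper1} is matched by the following lower bound.

\begin{theorem}\label{thm:lower}
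Let $d\ge1$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] For every $p\in[1,\infty]$ and $N\ge2^T$,
\[
\cR_p(N,T,d,\alpha)=\Omega\Big(\min\{T,\sqrt{dT}\}+d^\kappa\alpha\,\ln\Big(1+\frac{T}{d^\kappa\alpha}\Big)\Big).
\]
\item[(ii)] For every $N\ge2$,
\[
\cR_\infty(N,T,d,\alpha)=\Omega\big(\min\{T,\ \sqrt{T\log N},\ \sqrt{dT}+d^{3/2}\alpha\}\big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
Both bounds of Theorem~\ref{thm:lower} are tight up to a factor $O(\log T)$. If $N\ge2^T$ and $\sqrt{dT}\le d^\kappa\alpha\le T/\sqrt d$, then
\[
\cR_p(N,T,d,\alpha)=\Theta\Big(d^\kappa\alpha\,\ln\Big(1+\frac{T}{d^\kappa\alpha}\Big)\Big).
\]
\end{corollary}

Every loss matrix satisfies $w_{d,\infty}(L)\le2T/d$ for all $d$, as the span of the vectors $C_{\lfloor jT/d\rfloor}$ shows. Our results determine how much faster the widths must decay to permit learning with arbitrarily many experts.

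\begin{corollary}\label{cor:decay}
Let $N\ge2^T$, and consider the loss matrices with $w_{d,\infty}(L)\le Td^{-\beta}$ for all $d\ge1$. The minimax regret over this class is $\Theta(T)$ if $\beta\le3/2$, and $\tilde\Theta\big(T^{\frac12+\frac1{4(\beta-1)}}\big)$ if $\beta>3/2$.
\end{corollary}

\section{Preliminaries}

\subsection{Notation}

All implied constants are absolute. In particular, they do not depend on $p$. A tilde hides factors logarithmic in $T$. We write $e_i$ for the standard basis vectors, and $\Var_p(f;I)$ for the $p$-variation of $f$ restricted to $I$. A kernel $K(X,Y)$ has rank at most $d$ if $K(X,Y)=u(X)\cdot v(Y)$ for some maps $u,v$ into $\reals^d$. We use the standard fact that the multiplicative weights algorithm, Hedge, has regret at most $\sqrt{2T\ln M}$ against $M$ experts with losses in $[-1,1]$ \citep{CBL06}.

\subsection{Variation of Piecewise Linear Functions}

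A \emph{tent} of height $H\in\reals$ on an interval is the function that equals $H$ at the midpoint, vanishes at the endpoints and outside the interval, and is linear on each half. The following facts are proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Let $p\in[1,\infty]$.
\begin{enumerate}
\item[(a)] A sum of tents on disjoint intervals, with heights $H=(H_n)$, has $p$-variation at most $2\|H\|_p$.
\item[(b)] If $g$ interpolates $f$ linearly between knots $Y_0<\dots<Y_m$, then $\Var_p(g;[Y_0,Y_m])\le\Var_p(f;[Y_0,Y_m])$.
\end{enumerate}
\end{lemma}

\subsection{Nearly Triangular Matrices}

A triangular matrix with nonzero diagonal has full rank. Our upper bound uses a robust form of this fact.

\begin{lemma}\label{lem:triangular}
Let $A\in[-B,B]^{n\times n}$ have rank at most $d$, where $n\ge1$, and let $\lambda\ge6$ and $\sigma>0$. Suppose that for every $k$,
\[
|A_{kk}|\ge\lambda\sigma,\qquad\text{and}\qquad \sum_{j\in J}A_{kj}^2\le\sigma^2\quad\text{for all }J\subseteq[k-1]\text{ with }|J|\le d .
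\]
Then $\lambda^n\le(dB^2/\sigma^2)^d$.
\end{lemma}

\begin{proof}
Let $r=\rank(A)$ and write $A_{kj}=z_k\cdot y_j$ with $z_k,y_j\in\reals^r$. Let $\mathcal S$ be the convex hull of $0$ and the matrices $y_jy_j^\top$, and let $\Sigma_*$ maximize the determinant on $\mathcal S$. The $y_j$ span $\reals^r$, so $\Sigma_*\succ0$. Define
\[
\Sigma_0=\frac{\sigma^2}{dB^2}\,\Sigma_*,\qquad \Sigma_k=\frac{d}{d+1}\,\Sigma_{k-1}+\frac1{d+1}\,y_ky_k^\top .
\]
Since $\sigma\le B$, all these matrices lie in $\mathcal S$.

Unrolling the recursion gives $\Sigma_{k-1}\preceq\Sigma_0+\sum_{j<k}\mu_jy_jy_j^\top$, with $0\le\mu_j\le1/d$ and $\sum_j\mu_j\le1$. For such weights, $\sum_{j<k}\mu_jA_{kj}^2$ is at most $1/d$ times the sum of the $d$ largest of the numbers $A_{kj}^2$, $j<k$. Also $z_k^\top\Sigma_*z_k\le B^2$. Hence $z_k^\top\Sigma_{k-1}z_k\le2\sigma^2/d$, and by Cauchy--Schwarz,
\[
y_k^\top\Sigma_{k-1}^{-1}y_k\ge\frac{A_{kk}^2}{z_k^\top\Sigma_{k-1}z_k}\ge\frac{\lambda^2d}{2}.
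\]
It follows that
\[
\frac{\det\Sigma_k}{\det\Sigma_{k-1}}=\Big(\frac d{d+1}\Big)^r\Big(1+\frac1d\,y_k^\top\Sigma_{k-1}^{-1}y_k\Big)\ge\frac{\lambda^2}{2e}\ge\lambda .
\]
On the other hand, $\det\Sigma_n\le\det\Sigma_*\le(dB^2/\sigma^2)^d\det\Sigma_0$.
\end{proof}

\section{Upper Bound}

Algorithm~\ref{alg:main} maintains a partition of the experts into \emph{cells}. Each cell $S$ has a weight $\pi(S)$ and is represented by its member of smallest index, $a(S)$. The \emph{spread} of $S$ at time $t$ is $\max_{i\in S}C_t(i)-\min_{i\in S}C_t(i)$. When the spread exceeds a threshold $\theta$, the cell is cut into at most $b$ parts, each of much smaller spread. It is this gap between the two scales that limits the number of successive cuts.

\begin{algorithm}[ht]
\caption{Hedge on Cells}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} a threshold $\theta\ge2$ and an integer $b\ge2$.
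\STATE Set $\eta=(\ln b)/\theta$. Start with the single cell $[N]$, of weight $1$.
\FOR{$t=1$ to $T$}
\STATE Play $x_t=\sum_S\pi(S)e_{a(S)}\big/\sum_S\pi(S)$ and observe $\ell_t$.
\STATE For every cell $S$, set $\pi(S)\leftarrow\pi(S)\exp(-\eta\,\ell_t(a(S)))$.
\FOR{every cell $S$ whose spread exceeds $\theta$}
\STATE Divide $[\min_{i\in S}C_t(i),\max_{i\in S}C_t(i)]$ into $b$ intervals of equal length.
\STATE Partition $S$ according to the interval that contains $C_t(i)$.
\STATE Replace $S$ by the nonempty parts, each of weight $\pi(S)/b$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For comparison, we first record what is possible when the embedding is known.

\begin{proposition}\label{prop:known}
Suppose that the learner is given vectors $u_1,\dots,u_N$ that witness $w_{d,p}(L)\le\alpha$. Then she can guarantee regret $O(\sqrt{dT\log T}+\alpha)$.
\end{proposition}

\begin{proof}
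We may assume $\alpha\le T$. On the span of the $u_i$, define the norm $\|u\|=\sup\{|u\cdot v|:\max_i|u_i\cdot v|\le2T\}$. Every $u_i$ has norm at most $2T$, so by a volume comparison, a maximal $1$-separated set of experts has at most $(4T+1)^d$ members. Taking $v_0=0$, we have $|C_T(i)-u_i\cdot v_T|\le\alpha$, and so $|u_i\cdot v_T|\le2T$. Some member of the set therefore has total loss within $1+2\alpha$ of the best expert. Run Hedge on this set.
\end{proof}

When the embedding is hidden, such a set cannot be chosen in advance. The learner has to change representatives, and she pays for each change.

\begin{lemma}\label{lem:regret}
If the cell containing expert $i$ is cut $n$ times in a run of Algorithm~\ref{alg:main}, then
\[
\sum_{t=1}^Tx_t\cdot\ell_t-C_T(i)\le(4n+1)\theta+\frac{T\ln b}{2\theta}.
\]
\end{lemma}

\begin{proof}
By induction, all spreads are at most $\theta$ at the end of each round. Indeed, a cell that is cut has spread at most $\theta+2\le2\theta$, so its parts have spread at most $2\theta/b\le\theta$.

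Let $a_t$ represent the cell of $i$ at the start of round $t$. By Hoeffding's lemma, the update in round $t$ multiplies the total weight by at most $\exp(-\eta\,x_t\cdot\ell_t+\eta^2/2)$. Cuts do not increase the total weight. The final cell of $i$ has weight $b^{-n}\exp(-\eta\sum_t\ell_t(a_t))$, so
\[
\sum_tx_t\cdot\ell_t\le\sum_t\ell_t(a_t)+\frac{n\ln b}{\eta}+\frac{\eta T}2=\sum_t\ell_t(a_t)+n\theta+\frac{T\ln b}{2\theta}.
\]
The cuts divide time into $n+1$ segments, each with a fixed representative $a$. The sum of $\ell_t(a)-\ell_t(i)$ over a segment is the change in the gap $C_t(a)-C_t(i)$. At the start of a segment the gap has absolute value at most $\theta$, and it is zero for the first segment. At the end it has absolute value at most $2\theta$, and at most $\theta$ for the last segment. Hence $\sum_t\ell_t(a_t)-C_T(i)\le(3n+1)\theta$.
\end{proof}

The width enters only through the next lemma. Each cut of the cell of $i$ supplies an expert that is far from $i$ now and was very close to $i$ at all earlier cuts. These experts form a nearly triangular matrix.

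\begin{lemma}\label{lem:depth}
Suppose that $w_{d,p}(L)\le\alpha$, and that for some $\lambda\ge6$,
\[
b\ge32\lambda\sqrt d\qquad\text{and}\qquad\theta\ge16\lambda d^{\kappa-1}\alpha .
\]
If the cell containing expert $i$ is cut $n\ge1$ times, then $\lambda^n\le(12\lambda\sqrt d\,T/\theta)^{2d}$.
\end{lemma}

\begin{proof}
Let the cuts occur at times $t_1<\dots<t_n$, and set $t_0=0$. Just before cut $k$, the cell of $i$ has spread above $\theta$. It therefore contains an expert $i_k$ for which $D_k(t)=C_t(i_k)-C_t(i)$ satisfies $|D_k(t_k)|\ge\theta/2$. The experts $i_k$ and $i$ fell in the same part at every earlier cut, so
\[
|D_k(t_j)|\le2\theta/b\qquad\text{for }0\le j<k .
\]
Take vectors that witness the width, and define $A,E\in\reals^{n\times n}$ by
\[
A_{kj}=(u_{i_k}-u_i)\cdot(v_{t_j}-v_{t_{j-1}})=D_k(t_j)-D_k(t_{j-1})-E_{kj}.
\]
Then $\rank(A)\le d$. Row $k$ of $E$ is the difference between the increments of the deviations of $i_k$ and of $i$ along $t_0,\dots,t_n$, so its $\ell_p$ norm is at most $2\alpha$.

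Set $\sigma=\theta/(4\lambda)$, and note that $\kappa-1=\max\{0,1/2-1/p\}$. Any set of at most $d$ entries in a row of $E$ thus has Euclidean norm at most $2\alpha d^{\kappa-1}\le\sigma/2$. Any set of at most $d$ of the numbers $D_k(t_j)-D_k(t_{j-1})$ with $j<k$ has Euclidean norm at most $4\sqrt d\,\theta/b\le\sigma/2$. On the diagonal,
\[
|A_{kk}|\ge\frac\theta2-\frac{2\theta}b-2\alpha\ge\frac\theta2-\sigma\ge\frac\theta4=\lambda\sigma .
\]
Finally, $\theta<2T$ because a cut occurred, so $|A_{kj}|\le2T+2\alpha\le3T$ for all $k,j$. Lemma~\ref{lem:triangular} with $B=3T$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $w_{N,p}(L)=0$, we may assume $d\le N$. Since the regret never exceeds $2T$, we may also assume that $d$, $d\Lambda$ and $d\alpha$ are all at most $T$. Then $\Lambda\ge1$ and $d\le T/\max\{1,\alpha\}\le e^\Lambda$.

Fix $\lambda\in[6,6\sqrt d]$ and set $\bar n=14d\Lambda/\ln\lambda$, which is at least $1$. Let $b$ and $\theta$ be the smallest powers of two with
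\[
b\ge32\lambda\sqrt d,\qquad \theta\ge\max\Big\{2,\ 16\lambda d^{\kappa-1}\alpha,\ \sqrt{T\ln b/\bar n}\Big\}.
\]
Then $b\le384d$ and $\theta\le192T$. As $\theta\ge\max\{1,\alpha\}$, we have $12\lambda\sqrt d\,T/\theta\le72e^{2\Lambda}\le e^{7\Lambda}$. By Lemma~\ref{lem:depth}, the cell of any expert is cut at most $\bar n$ times. Lemma~\ref{lem:regret} now gives
\[
\regret_T\le5\bar n\theta+\frac{T\ln b}{2\theta}
=O\bigg(d\Lambda+\frac{\lambda}{\ln\lambda}\,d^\kappa\alpha\Lambda+\sqrt{\frac{dT\Lambda\log(2d)}{\ln\lambda}}\bigg).
\]
The first term is at most $\sqrt{dT\Lambda}$. The choice $\lambda=6$ yields \eqref{eq:upper1}, and $\lambda=6\sqrt d$ yields \eqref{eq:upper2}.

The algorithm stores $C_t$, the partition, and one weight per cell. A cell $S$ can be cut in $O(|S|)$ operations using a reusable array of $b=O(N)$ buckets, so a round takes $O(N)$ operations.

For the last claim, run one copy for each pair of powers of two with $2\le\theta\le192T$ and $2\le b\le384\min\{N,T\}$, and combine the copies with Hedge. This adds $O(\sqrt{T\log\log(16T)})$ to the regret. If $\alpha\le T^{3/4}$, then $\Lambda\ge\frac14\ln T$, and the first term of each bound absorbs the addition. Otherwise the second term does.
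\end{proof}

\section{Lower Bound}

We start from the familiar halving adversary (see, e.g., \citealp{CM17}). In each round it picks a random half of the experts that have had no loss so far, and gives them a positive loss from then on. The resulting cumulative losses are hinge functions $(Y-X)_+=Y-\min\{X,Y\}$, where $Y$ is the time and $X$ is the time of elimination. To bound their width we use the following lemma, proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $c_0\ge1$ with the following property. For every $d\ge1$ and $p\in[1,\infty]$ there is a kernel $K$ on $(0,\infty)\times[0,\infty)$, of rank at most $d$ and with $K(X,0)=0$, such that for all $0<X\le Z$,
\[
\Var_p\big(K(X,\cdot)-\min\{X,\cdot\};\,[0,Z]\big)\le c_0\,d^{-\kappa}Z .
\]
\end{lemma}

The error in Lemma~\ref{lem:kernel} keeps growing after time $X$. But the adversary does not need an exact hinge, only that an eliminated expert continues to lose. We can therefore move the later error into the losses themselves.

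\begin{lemma}\label{lem:hinge}
Let $c_1=18c_0$. For every $d\ge1$ and $p\in[1,\infty]$ there are kernels $F,G$ on $(0,\infty)^2$, with $G$ of rank at most $d$, such that for every $X>0$:
\begin{enumerate}
\item[(a)] $F(X,\cdot)$ is continuous and piecewise linear, vanishes on $(0,X]$, and has slopes in $[\frac12,\frac32]$ on $[X,\infty)$;
\item[(b)] $\Var_p\big(F(X,\cdot)-G(X,\cdot)\big)\le c_1d^{-\kappa}X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\delta=3c_0d^{-\kappa}$. If $\delta>1/4$, take $F(X,Y)=(Y-X)_+$ and $G(X,Y)=Y$. The variation in (b) is then $X\le4\delta X$.

Suppose that $\delta\le1/4$, so that $d\ge2$. Let $K$ be the kernel of Lemma~\ref{lem:kernel} for rank $d-1$, and note that $c_0(d-1)^{-\kappa}\le\delta$. Let $\Pi$ denote linear interpolation in $Y$ at the knots $Y_m=(1+4\delta)^m$, $m\in\ints$. Define $G(X,\cdot)$ by applying $\Pi$ to $Y\mapsto Y-K(X,Y)$. The knots do not depend on $X$, so $G$ has rank at most $d$.

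Fix $X$, and put $f(Y)=(Y-X)_+$ and $E(Y)=\min\{X,Y\}-K(X,Y)$. Then $G(X,\cdot)=\Pi f+\Pi E$. Let $X'\in[X,2X]$ be the first knot that is at least $X$. For $Y_m\ge X'$,
\[
|E(Y_{m+1})-E(Y_m)|\le\delta Y_{m+1}\le2\delta Y_m=\tfrac12(Y_{m+1}-Y_m),
\]
so $G(X,\cdot)$ has slopes in $[\frac12,\frac32]$ on $[X',\infty)$. Let $F(X,\cdot)=f$ on $(0,X']$, and extend it so that $F(X,\cdot)-G(X,\cdot)$ is constant on $[X',\infty)$. This gives (a).

On $(0,X']$ we have $G(X,\cdot)-F(X,\cdot)=\Pi E+(\Pi f-f)$. By Lemma~\ref{lem:var}(b), the first term has $p$-variation at most $\delta X'\le2\delta X$. The second term is $1$-Lipschitz and vanishes outside one knot interval of length at most $4\delta X$. The $p$-variation of the sum is therefore at most $6\delta X=c_1d^{-\kappa}X$.
\end{proof}

The error is now proportional to the time of elimination. We offset this by making experts that are eliminated later lose more slowly. The rates form a harmonic series, which produces the logarithm.

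\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
The bound $\Omega(\min\{T,\sqrt{dT}\})$ holds already for rank $d$ \citep{HKLM16}; it also follows from Lemma~\ref{lem:walk} below with $k=\min\{d,\lfloor T/2\rfloor\}$. It remains to prove the second term.

Label the experts by strings in $\{\pm1\}^T$, using every string, and draw $\omega\in\{\pm1\}^T$ uniformly. Let $s(i)$ be the first position at which the label of $i$ differs from $\omega$, with $s(i)=T+1$ if there is none. Set $R=d^\kappa\alpha/c_1$ and $X_s=R+s-1$. With $F$ from Lemma~\ref{lem:hinge}, define
\[
C_t(i)=\frac{R}{2X_{s(i)}}\,F\big(X_{s(i)},R+t\big),\qquad t=0,\dots,T .
\]
By Lemma~\ref{lem:hinge}(a), $C_t(i)=0$ for $t<s(i)$, while for $t\ge s(i)$,
\[
\frac{R}{4X_t}\le\frac{R}{4X_{s(i)}}\le\ell_t(i)\le\frac{3R}{4X_{s(i)}}\le1 .
\]
Replacing $F$ by $G$ in the definition of $C_t(i)$ gives a matrix of rank at most $d$. By Lemma~\ref{lem:hinge}(b), $w_{d,p}(L)\le\frac R2c_1d^{-\kappa}\le\alpha$ for every $\omega$.

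The losses before round $t$ depend only on $\omega_1,\dots,\omega_{t-1}$. Given these bits, each expert has $s(i)\le t$ with probability at least $1/2$. The learner's expected loss in round $t$ is therefore at least $R/(8X_t)$. An expert labelled $\omega$ has no loss, so the expected regret is at least
\[
\sum_{t=1}^T\frac{R}{8(R+t-1)}\ge\frac R8\ln\Big(1+\frac TR\Big)\ge\frac{d^\kappa\alpha}{8c_1}\ln\Big(1+\frac T{d^\kappa\alpha}\Big).\qedhere
\]
\end{proof}

\subsection{Any Number of Experts}

With fewer experts the adversary has fewer halvings available, and it spreads each of them over a random walk.

\begin{lemma}\label{lem:walk}
Let $k$ be an integer with $1\le k\le\min\{T/2,\log_2N\}$. There is a random loss matrix against which every learner has expected regret at least $\sqrt{kT/32}$, and which always satisfies
\[
\rank(L)\le k\qquad\text{and}\qquad w_{d,\infty}(L)\le32c_0\sqrt{kT}\,d^{-3/2}\quad\text{for all }d\ge1 .
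\]
\end{lemma}

\begin{proof}
Let $h=\lfloor\sqrt{T/(2k)}\rfloor\ge1$, so that $\sqrt{kT/8}\le kh\le\sqrt{kT/2}$. Label the experts by strings in $\{\pm1\}^k$, using every string, and let $S_1=[N]$. There are $k$ phases. In each round of phase $j$ the adversary draws a uniform sign. An expert in $S_j$ loses this sign times the $j$th bit of its label, and the other experts lose $0$. The phase ends when its signs sum to $\pm h$, and $S_{j+1}$ consists of the members of $S_j$ whose loss in the phase was $-h$. After phase $k$ all losses are zero. We run this process to completion, and let $L$ consist of its first $T$ rounds. The losses within a phase are parallel, so $\rank(L)\le k$.

The learner's expected loss is zero. A phase has expected length $h^2$ and $kh^2\le T/2$, so by Markov's inequality all phases end by time $T$ with probability at least $1/2$. In that case some expert has total loss $-kh$. Otherwise some expert in the current set $S_j$ has nonpositive total loss. The expected regret is thus at least $kh/2\ge\sqrt{kT/32}$.

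To bound the width, let $s(i)=\max\{j:i\in S_j\}$, and define $m_0,\dots,m_{k+1}\in\reals^N$ by $m_j(i)=\min\{s(i),j\}$. The losses in phase $j$ are $\pm g_j$, where $g_j(i)=\mathbf 1[s(i)=j]-\mathbf 1[s(i)>j]$, and they sum to $hg_j$. Every $C_t$ therefore has the form $h(g_1+\dots+g_{j-1})+ag_j$ with $j\le k$ and $|a|\le h$. Moreover,
\[
g_j=3m_j-m_{j-1}-2m_{j+1},\qquad g_1+\dots+g_{j-1}=m_{j-1}-2m_j+2m_1 .
\]
So $C_t$ is a linear combination of the $m_j$ whose coefficients have absolute sum at most $11h$. By Lemma~\ref{lem:kernel} with $p=\infty$ and $Z=k+1\le2k$, all the $m_j$ are within $\ell_\infty$ distance $2c_0kd^{-3/2}$ of one subspace of dimension at most $d$. Hence $w_{d,\infty}(L)\le44c_0kh\,d^{-3/2}\le32c_0\sqrt{kT}\,d^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $x=d^3\alpha^2/\big((32c_0)^2T\big)$, and apply Lemma~\ref{lem:walk} with
\[
k=\min\big\{\lfloor T/2\rfloor,\ \lfloor\log_2N\rfloor,\ \max\{d,\lfloor x\rfloor\}\big\}.
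\]
If $k\le d$, then $w_{d,\infty}(L)=0$. Otherwise $k\le x$, and $w_{d,\infty}(L)\le\alpha$. Since $\max\{d,\lfloor x\rfloor\}\ge\max\{d,x/2\}$, the regret $\sqrt{kT/32}$ has the claimed order.
\end{proof}

Corollaries~\ref{cor:tight} and~\ref{cor:decay} are derived in Appendix~\ref{app:cor}.

\section{Discussion and Open Problems}

A factor structure in the cumulative losses suffices for regret that is independent of the number of experts, and the learner does not have to recover the factors. A deviation of size $\alpha$ costs $O(\alpha)$ when the embedding is known. When the embedding is hidden, it costs $d^\kappa\alpha$ times a logarithm. Outside the range given in Corollary~\ref{cor:tight}, our bounds still differ by a factor of up to $\log T$.

For $p=\infty$ the results cover every $N$. For finite $p$ our lower bound uses $2^T$ experts. The random walks of Lemma~\ref{lem:walk} have large total variation, so the answer may have a different form when $N$ and $p$ are both small.

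\begin{question}
How does $\cR_p(N,T,d,\alpha)$ depend on $N$ for $p<\infty$, and in particular for $p=1$?
\end{question}

Lags of at most $\tau$ rounds give $w_{d,\infty}\le2\tau$, and hence regret $\tilde O(\sqrt{dT}+d^{3/2}\tau)$. The deviations they create are determined by the factors, so our lower bound does not apply to them.

\begin{question}
What is the minimax regret for rank $d$ experts with hidden lags of at most $\tau$ rounds?
\end{question}

\appendix

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

(a) The case $p=\infty$ is immediate, so let $p<\infty$. Write the function as $f=\sum_nf_n$, where the $f_n$ are the tents. At most one $f_n$ is nonzero at any point, so
\[
|f(y)-f(y')|^p\le2^{p-1}\sum_n|f_n(y)-f_n(y')|^p .
\]
Along any nondecreasing sequence, the increments of $f_n$ have absolute value at most $|H_n|$ and absolute sum at most $2|H_n|$. Their $p$th powers thus sum to at most $2|H_n|^p$, and $\Var_p(f)^p\le2^p\|H\|_p^p$.

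(b) Given $y_0\le\dots\le y_r$, fix for each $y_j$ a closed knot interval that contains it. The nondecreasing tuples whose coordinates lie in these intervals form a polytope. On this polytope the increments of $g$ are affine in the tuple, so their $\ell_p$ norm is maximized at a vertex. Every coordinate of a vertex is a knot, since otherwise a maximal block of equal coordinates could be moved in both directions. At the knots, $g=f$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

We need a sequence of vectors that are orthogonal at short range and nearly orthogonal at a much longer range.

\begin{lemma}\label{lem:design}
Let $q\ge2$ be a power of two. There are unit vectors $(\phi_n)_{n\in\ints}$ in $\reals^{2q^2}$ such that $\phi_m\cdot\phi_n=0$ for $0<|m-n|<q^2$, and $|\phi_m\cdot\phi_n|\le3/q$ for $0<|m-n|<q^5$.
\end{lemma}

\begin{proof}
Take a Hadamard matrix of order $q$, with columns indexed by the field $\mathbb F_q$. For each row $h$ and each polynomial $f$ over $\mathbb F_q$ of degree at most $3$, form the unit vector
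\[
q^{-1/2}\sum_{x\in\mathbb F_q}h(x)\,e_{(x,f(x))}\in\reals^{q^2}.
\]
Polynomials that differ by a nonzero constant have disjoint graphs. Each of the $q^3$ choices of the nonconstant coefficients therefore gives an orthonormal basis. Distinct polynomials agree in at most three points, so vectors from different bases have inner product at most $3/q$ in absolute value. List the bases one after another and repeat the list periodically, placing successive bases alternately in two orthogonal copies of $\reals^{q^2}$. Indices at distance less than $q^2$ lie in the same basis or in successive ones. Distinct indices at distance less than $q^5$ refer to different members of the list.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
For $d<100$ take $K=0$, which suffices if $c_0\ge1000$. Otherwise let $J\ge1$ be the largest integer with $50\cdot2^J\le d$. We construct a kernel of rank at most $50\cdot2^J$ whose error has $p$-variation $O(2^{-\kappa J}Z)$ on $[0,Z]$. The construction does not depend on $X$ or $Z$.

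\paragraph{Haar expansion.}
The Haar functions of the intervals $I=[a2^m,(a+1)2^m)$, with integers $a\ge0$ and $m$, form an orthonormal basis of $L_2[0,\infty)$. Let $\psi_I(Y)$ be the integral over $[0,Y]$ of the Haar function of $I$. This is a tent on $I$, of height $\frac12\sqrt{|I|}$ and with slopes $\pm|I|^{-1/2}$. Parseval's identity for the indicators of $[0,X]$ and $[0,Y]$ gives
\[
\min\{X,Y\}=\sum_I\psi_I(X)\psi_I(Y).
\]
We split the intervals into the family $\cD_*$, with $a=0$, and the families $\cD_j$ for $j\ge0$, with $2^j\le a<2^{j+1}$.

The contribution of each family $(I_n)_{n\in\ints}$ will be either omitted or replaced by
\begin{equation}\label{eq:replace}
\Big(\sum_m\psi_{I_m}(X)\,\phi_m\Big)\cdot\Big(\sum_n\psi_{I_n}(Y)\,\phi_n\Big),
\end{equation}
for some unit vectors $\phi_n$. The rank of \eqref{eq:replace} is at most the dimension of these vectors, and its error is the sum of the terms with $m\ne n$. We let $K$ be the sum of the replacements. Then $K(X,0)=0$. Fix $0<X\le Z$. All variations below are taken in the variable $Y\in[0,Z]$.

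\paragraph{The family $\cD_*$.}
Let $I_n=[0,2^n)$ and $\phi_n=e_{n\bmod2^J}$. The sums in \eqref{eq:replace} converge geometrically. With $z=\log_2Z$, both $\psi_{I_n}(X)$ and the total variation of $\psi_{I_n}$ are at most
\[
2^{-n/2}\min\{2^n,Z\}=\sqrt Z\,2^{-|n-z|/2}.
\]
Since $|m-z|+|n-z|\ge|m-n|$, the total variation of the error is at most
\[
Z\sum_{|m-n|\ge2^J}2^{-(|m-z|+|n-z|)/2}\le Z\,2^{-2^J/4}\Big(\sum_n2^{-|n-z|/4}\Big)^2=O(2^{-3J/2}Z).
\]

\paragraph{The error of a family $\cD_j$.}
The intervals of $\cD_j$ partition $(0,\infty)$. Number them from left to right. Their length doubles after every $2^j$ steps, and those that meet $[0,Z]$ have length at most $2^{-j}Z$. Let $I_m$ be the one that contains $X$. If we omit $\cD_j$, the error is a single tent, of total variation at most $2^{-j}Z$.

If we use \eqref{eq:replace}, the error $E_j$ is a sum of tents on the disjoint intervals $I_{m+r}$, $r\ne0$. The shorter of $I_m$ and $I_{m+r}$ is at most $2^{1-|r|/2^j}$ times as long as the other. So if $I_{m+r}$ meets $[0,Z]$, the height of its tent has absolute value at most
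\[
\tfrac14\sqrt{|I_m|\,|I_{m+r}|}\ |\phi_m\cdot\phi_{m+r}|\le\tfrac12\,2^{-j}Z\ 2^{-|r|/2^{j+1}}|\phi_m\cdot\phi_{m+r}| .
\]
By Lemma~\ref{lem:var}(a),
\begin{equation}\label{eq:level}
\Var_p(E_j)\le2^{-j}Z\ \Big\|\big(2^{-|r|/2^{j+1}}\,\phi_m\cdot\phi_{m+r}\big)_{r\ne0}\Big\|_p .
\end{equation}

\paragraph{Dividing the rank.}
For $0\le j\le3J/2$, let
\[
q_j=2^{\lceil J/2-|J-j|/4\rceil}.
\]
Then $q_j\ge2$ and $q_j^4\ge2^{2J-|J-j|}\ge2^j$. For $j=J-a$ with $a\ge0$, we also have $q_j^2/2^{j+1}\ge2^{a/2-1}$. We use vectors of dimension at most $2q_j^2$ for $\cD_j$, and omit all families with $j>3J/2$. The total rank is then at most
\[
2^J+8\cdot2^J\sum_{a\in\ints}2^{-|a|/2}\le50\cdot2^J .
\]

\paragraph{The case $p<2$.}
Here $\kappa=1$. Omit all families with $j>J$, at a total cost of at most $2^{-J}Z$. For $j=J-a$ with $a\ge0$, take $\phi_n=e_{n\bmod q_j^2}$. Bounding the $\ell_p$ norm in \eqref{eq:level} by the $\ell_1$ norm gives
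\[
\Var_p(E_j)\le2^{-j}Z\cdot2\sum_{k\ge1}2^{-k2^{a/2-1}}\le7\cdot2^{-J}Z\cdot2^{a}\,2^{-2^{a/2-1}} .
\]
The sum over $a\ge0$ is $O(2^{-J}Z)$.

\paragraph{The case $p\ge2$.}
Here $\kappa=3/2-1/p$. Omitting the families with $j>3J/2$ costs $O(2^{-3J/2}Z)$. For each remaining family, use the vectors of Lemma~\ref{lem:design} with $q=q_j$. Write $s=2^j$. For every integer $Q\ge1$, summing a geometric series gives
\[
\big\|(2^{-|r|/(2s)})_{|r|\ge Q}\big\|_p\le8s^{1/p}\,2^{-Q/(2s)} .
\]
Since $q^5\ge2q^2$ and $s\le q^4$, we have $q^5/(2s)\ge q^2/(2s)+q/4$. Also $2^{-q/4}\le3/q$. The norm in \eqref{eq:level} is therefore at most
\[
8s^{1/p}\Big(\frac3q\,2^{-q^2/(2s)}+2^{-q^5/(2s)}\Big)\le\frac{48\,s^{1/p}}{q}\,2^{-q^2/(2s)} .
\]
Thus $\Var_p(E_j)\le48Z\,2^{-j(1-1/p)}\,q_j^{-1}\,2^{-q_j^2/2^{j+1}}$. Using $q_j\ge2^{J/2-|J-j|/4}$ and $\frac12\le1-\frac1p\le1$, we obtain for $a\ge0$ that
\[
\Var_p(E_{J-a})\le48\cdot2^{-\kappa J}Z\cdot2^{5a/4}\,2^{-2^{a/2-1}},
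\qquad
\Var_p(E_{J+a})\le48\cdot2^{-\kappa J}Z\cdot2^{-a/4}.
\]
Both bounds sum over $a$ to $O(2^{-\kappa J}Z)$.

In either case, the triangle inequality for $\Var_p$ bounds the variation of the total error by $O(2^{-\kappa J}Z)$. Since $2^J>d/100$, this is $O(d^{-\kappa}Z)$.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
By \eqref{eq:upper1} and the trivial bound $2T$,
\[
\cR_p(N,T,d,\alpha)=O\big(\log T\cdot\min\{T,\sqrt{dT}+d^\kappa\alpha\}\big).
\]
Since $y\ln(1+T/y)\ge(\ln2)\min\{y,T\}$ for $y>0$, this matches Theorem~\ref{thm:lower}(i) up to $O(\log T)$. Together with the bound for Hedge, it also matches Theorem~\ref{thm:lower}(ii) up to $O(\log T)$.

Now let $\sqrt{dT}\le d^\kappa\alpha\le T/\sqrt d$. Then $T\ge d^2$ and $\alpha\ge\sqrt T/d\ge1$. Put $x=T/(d^\kappa\alpha)\ge\sqrt d$. We have $d\le T/\alpha=xd^\kappa\le x^4$, and hence
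\[
\ln(2+d)\le\Lambda\le4\ln(1+x).
\]
By the first inequality, the first term of \eqref{eq:upper1} is $O(\sqrt{dT}\,\Lambda)=O(d^\kappa\alpha\Lambda)$. By the second, the whole bound is $O(d^\kappa\alpha\ln(1+x))$, which matches Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
For $\beta>3/2$, the upper bound follows from \eqref{eq:upper1} with $p=\infty$, $d=\lceil T^{1/(2\beta-2)}\rceil$ and $\alpha=Td^{-\beta}$. For $\beta\le3/2$ it is trivial.

The class grows as $\beta$ decreases, so it suffices to prove the lower bound for $\beta\ge3/2$. Apply Lemma~\ref{lem:walk} with
\[
k=\max\Big\{1,\Big\lfloor\big(\sqrt T/(32c_0)\big)^{1/(\beta-1)}\Big\rfloor\Big\}\le T/2 .
\]
For $d\ge k$ the width is zero. For $d<k$ it is at most
\[
32c_0\sqrt{kT}\,d^{-3/2}\le32c_0\sqrt T\,k^{\beta-1}d^{-\beta}\le Td^{-\beta}.
\]
The expected regret is at least $\sqrt{kT/32}=\Omega\big(T^{\frac12+\frac1{4(\beta-1)}}\big)$, which is $\Omega(T)$ at $\beta=3/2$.
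\end{proof}

\end{document}
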